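\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\smin}{\operatorname{smin}}
\newcommand{\tO}{\widetilde O}

\title{\bfseries No Time to Forget:\\ The Price of Stream-Native Unlearning under Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much memory does a learner need to follow a drifting stream and also honor deletion requests? We determine the trade-off, up to logarithmic factors, for the basic linear and strongly convex prediction problems. Suppose that a request presents the record to be erased, and that the learner keeps $s$ bits and must be able to certify $m$ deletions. Over $T$ rounds, its optimal regret against two experts with $k$ switches is
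\[
\widetilde\Theta\Bigl(\sqrt{kT}+\min\bigl\{km,\ \sqrt{kmT/s},\ T/\sqrt s\bigr\}\Bigr),
\]
and its optimal squared-loss regret against comparators of path length $P\ge1$ is
\[
\widetilde\Theta\Bigl(T^{1/3}P^{2/3}+\min\bigl\{Pm,\ (Pm/s)^{2/3}T^{1/3},\ T/s\bigr\}\Bigr).
\]
The lower bounds hold for all algorithms, on streams in which no deletion is ever requested. The extra terms disappear if each request also states when the record arrived. For that interface we give a deterministic learner with exact unlearning, near-optimal regret on every interval, and constant extra regret per deletion. It stores $O(D\log T)$ numbers for any bounded convex loss class spanning $D$ dimensions. With two experts, one switch and unlimited deletions, timestamps reduce the memory needed for near-optimal regret from $\widetilde\Theta(T)$ bits to $O(\log^2T)$.
\end{abstract}

\section{Introduction}

A model running on a device sees data whose distribution changes. It has little room to store the data, and the owners of the data may later withdraw it. Stewart \cite{stewart25} proposed to meet these demands with a \emph{memory pair}: a learner and an unlearner that share a small state and receive records through the same interface. The aims were low regret against a moving comparator, certified deletion, and a deletion capacity that grows with the stream.

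Any two of small memory, tracking and unlearning are easy to obtain for simple losses. A running sum is small and supports exact deletion. A standard tracking algorithm is small and follows drift. A learner that stores and replays the stream follows drift and supports exact deletion. We ask what it costs to have all three.

The obstacle is that a tracking learner treats recent records differently from old ones. To undo a record it has to know how old the record is, and a small memory cannot know this for many records. We show that this obstacle has a polynomial price, find that price, and show that it vanishes when the request supplies the record's age.

\section{Stream-Native Tracking}

We compare two interfaces for deletion.
\begin{itemize}
\item \textit{Untimed requests} contain the record and nothing else. This is the interface of \cite{stewart25}.
\item \textit{Timed requests} contain the record and the round in which it arrived.
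\end{itemize}

\subsection{Contributions}
\begin{enumerate}
\item \textbf{The memory--capacity--regret trade-off.} For untimed requests we prove matching upper and lower bounds in the horizon, the drift, the capacity and the memory (Theorems~\ref{thm:main} and~\ref{thm:lower}). The lower bound assumes nothing about the form of the state or the running time.
\item \textbf{Exact unlearning with timestamps.} We convert a static learner with an additive statistic into a memory pair with low regret on every interval (Theorem~\ref{thm:timed}). Its entire state always equals the retrained state. The conversion covers every finite-dimensional class of bounded convex losses, and is efficient for experts and least squares.
\item \textbf{Deletion capacity.} We find the largest capacity compatible with average regret $\gamma$ under each interface (Section~\ref{sec:capacity}).
\end{enumerate}

\paragraph{Design intuition.}
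For the lower bound we hide a recent trend with decoy records. We add older decoys of the opposite bias, so that the decoys as a group are balanced. Deleting them exposes the trend, and a retrained model follows it. The unlearner can follow it only by telling recent decoys from old ones, which takes memory.

For the upper bounds we remove a feedback loop. Tracking algorithms usually weight their component learners by the losses of past predictions, so one record influences every later weight. We use guaranteed upper bounds on those losses instead. The bounds depend only on a few sums of the data, and a record can be subtracted from each sum.

\section{Preliminaries}

There are $T=2^J\ge4$ rounds. Each record $z$ defines a continuous convex loss $\ell(\cdot,z):\mathcal W\to[0,1]$ on a compact convex set $\mathcal W$. The records of a stream are distinct. In round $t$:
\begin{enumerate}
\item any number of earlier records may be deleted, each at most once;
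\item the learner publishes $w_t\in\mathcal W$;
\item a record $z_t$ is inserted and the learner pays $\ell(w_t,z_t)$. The round may instead be \emph{blank}, written $z_t=\bot$, with $\ell(\cdot,\bot)=0$.
\end{enumerate}
The \emph{replay} at round $t$ is the deletion-free stream in which the records deleted so far never arrived: their rounds are blank.

The regret against $u_1,\dots,u_T$ is $\sum_t[\ell(w_t,z_t)-\ell(u_t,z_t)]$. It counts every inserted record, including those deleted later. A comparator has $k$ \emph{switches} if it changes at most $k$ times, and \emph{path length} $P$ if $\sum_t\|u_t-u_{t-1}\|_2\le P$. For an interval $I$ of rounds, $\Reg_I$ is the regret on $I$ against the best fixed point for $I$, and $m_I$ is the number of requests received during $I$. We write $m'$ for the total number of requests actually made.

In our two \emph{binary problems}, a record is a name in $\{1,\dots,T\}$ together with a label $b\in\{\pm1\}$. Names are distinct, and $\mathcal W=[-1,1]$. The \emph{linear loss} is $(1-wb)/2$, which is prediction with two experts. The \emph{squared loss} is $(w-b)^2/4$.

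\section{Related Work}

\subsection{Tracking and Dynamic Regret}
Switching regret goes back to Herbster and Warmuth \cite{hw}. Regret on every interval was studied in \cite{hs,dgs}, and Jun et al.\ \cite{jun} obtained the overhead $O(\sqrt{|I|\log T})$. For curved losses the optimal dependence on $T$ and $P$ is $T^{1/3}P^{2/3}$ up to logarithms \cite{bw}. In particular, the bound $O(\log T+P)$ stated in \cite{stewart25} cannot hold against all comparator paths, and we use no result of that paper. Zhang, Zhao and Sugiyama \cite{zzs} obtain $\tO(d+dT^{1/3}P^{2/3})$ for least squares. The wavelet learner of Zhang, Cutkosky and Paschalidis \cite{zcp} is close in spirit to our timed pair. It stores a transform of the gradient sequence and bounds dynamic regret on an unconstrained domain. None of the tracking works cited here handles deletion.

\subsection{Machine Unlearning and Memory}
Deletion by subtracting from sums is due to Cao and Yang \cite{cy}, and deletion capacity to Sekhari et al.\ \cite{sekhari}. Ullah and Arora \cite{ua} study unlearning in dynamic streams. Hu, Sch\"olkopf and Sanyal \cite{hss} prove regret bounds for online unlearning against a comparator that changes only because data are deleted. Their requests identify the arrival round, as do those of Kaplan et al.\ \cite{kaplan}. Stewart \cite{stewart26} documents how deleted records persist through the later updates of online L-BFGS. Wozniak et al.\ \cite{wozniak} use unlearning as a tool for adapting to drift.

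The closest memory bounds are those of Ghazi et al.\ \cite{ghazi} and Cherapanamjeri et al.\ \cite{chera}. They separate central memory from schemes in which users return \emph{tickets}, for batch empirical risk minimization and realizability testing. A timestamp is a particularly simple ticket.

\paragraph{Relation to prior art.}
To our knowledge, no earlier work bounds the memory needed to combine unlearning with tracking. In our hard problems the static task needs only two counters, so the whole cost comes from drift.

We borrow several tools. Potentials on additive statistics come from \cite{rss,frs}, and nested, asymmetric aggregation from \cite{kp,snl}. Noise on dyadic sums is due to \cite{dnpr}, and regret analysis through the marginal law of that noise appears in \cite{as}. Our rounding of comparators is a discrete analogue of the Gaussian comparators of \cite{zzs}. The lower bound uses a strong data-processing inequality, as in distributed correlation estimation \cite{hlps}.

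The following definition combines the interface of \cite{stewart25} with a guarantee for successive predictions in the style of \cite{hss}.

\begin{definition}[Memory pair]\label{def:pair}
A memory pair with $s$ bits keeps one of at most $2^s$ states between events. It may read the round number and a private random string free of charge.

It is \emph{$(\varepsilon,\delta)$-certified with capacity $m$} if the following holds for every fixed stream with at most $m$ requests. Let $t\le t'$ be such that rounds $t+1,\dots,t'$ contain no request. Let $X=(w_t,\dots,w_{t'})$, and let $X'$ be the corresponding predictions on the replay at round $t$. Then for all measurable $F$,
\[
\Pr[X\in F]\le e^\varepsilon\Pr[X'\in F]+\delta,\qquad
\Pr[X'\in F]\le e^\varepsilon\Pr[X\in F]+\delta .
\]
A deterministic pair is \emph{exact} if, after any number of requests, its state equals its state on the replay.
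\end{definition}

\section{The Anchored Memory Pair}\label{sec:alg}

\subsection{Scored Learners}

\begin{definition}[Scored learner]
Let $\phi$ map records to a vector space, with $\phi(\bot)=0$, and let $\#$ be a linear functional with $\#\phi(z)=1$ for every record. A \emph{scored learner} with horizon $n$ and regret $R(n)$ is a prediction map $\psi$ and a real score $U$, with $U(0)=0$, such that for every sum $S=\sum_{i=1}^q\phi(z_i)$ of records and every record $z$,
\begin{align}
\ell(\psi(S),z)\le U(S+\phi(z))-U(S)&\le2 &&(q<n),\label{eq:S1}\\
U(S)&\le\min_{w}\textstyle\sum_{i=1}^q\ell(w,z_i)+R(n) &&(q\le n).\label{eq:S2}
\end{align}
\end{definition}

Thus $U(S)$ bounds the learner's cumulative loss, whatever the order of the records. We use one scored learner $(\psi_j,U_j)$ of horizon $2^j$ for each level $j=0,\dots,J$, all with the same $\phi$.

\subsection{State and Prediction}
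In round $t$ put $a_j=2^j\lfloor(t-1)/2^j\rfloor$. The state consists of the \emph{anchors}
\[
A_j=\sum_{r\le a_j,\ z_r\text{ not deleted}}\phi(z_r),\qquad j=0,\dots,J .
\]
So $A_J=0$, and $A_0$ is the sum over all retained records. The \emph{segments} $(a_{j+1},a_j]$, $j<J$, partition the past. Each is empty or is a \emph{dyadic block}, meaning an interval $(c2^j,(c+1)2^j]$ with $c$ an integer.

There are two modes. In \emph{convex mode} we choose rates $\eta_j\le1/8$ and set $U_j^+(S)=U_j(S)+16\eta_j\,\#S$. In \emph{curved mode} every $e^{-\eta\ell(\cdot,z)}$ is concave for some $\eta\le1$, and we set $\eta_j=\eta$ and $U_j^+=U_j$. Define
\[
\smin_\eta(x,y)=-\eta^{-1}\ln(e^{-\eta x}+e^{-\eta y}),\qquad \theta_j=\eta_j^{-1}\ln(T/\eta_j),
\]
and, with the anchors as parameters,
\begin{equation}\label{eq:V}
V_J(p)=U_J^+(p),\qquad
V_j(p)=\smin_{\eta_j}\Bigl(V_{j+1}(p),\ V_{j+1}(A_j)+U_j^+(p-A_j)+\theta_j\Bigr).
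\end{equation}
The first argument continues with the coarser levels. The second pays a fee $\theta_j$ to start a new learner at time $a_j$.

\begin{algorithm}[h]
\caption{Anchored memory pair, round $t$}\label{alg}
\begin{algorithmic}
\For{each request \textsc{delete}$(r,z)$}
\State $A_j\gets A_j-\phi(z)$ for all $j$ with $a_j\ge r$
\EndFor
\State $\hat w_J\gets\psi_J(A_0)$
\For{$j=J-1,\dots,0$}
\State let $(x,y)$ be the arguments of $\smin$ in $V_j(A_0)$, and $\pi_j\gets e^{-\eta_jy}/(e^{-\eta_jx}+e^{-\eta_jy})$
\State $\hat w_j\gets(1-\pi_j)\hat w_{j+1}+\pi_j\,\psi_j(A_0-A_j)$
\EndFor
\State publish $w_t=\hat w_0$
\State \textsc{insert}$(z_t)$: $p\gets A_0+\phi(z_t)$; then $A_j\gets p$ for all $j<J$ with $2^j\mid t$
\end{algorithmic}
\end{algorithm}

\textbf{Symmetry of the pair.} Insertion adds a vector and deletion subtracts the same vector. No prediction is ever written to the state. A prediction needs only the numbers $V_j(A_i)$ for $i\le j$, which take $O(\log^2T)$ evaluations of the scores.

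\subsection{Deleting Without a Timestamp}
An untimed request does not say which anchors to change. We use three remedies, one for each term in the minima of Theorem~\ref{thm:main}. \textsc{Ignore} leaves the record in place and masks it with noise. \textsc{Sample} estimates each segment's deletions from a sample of its names, and masks the estimation error by random thinning. \textsc{Restart} remembers the arrival rounds of the current epoch and discards everything when the epoch ends. Section~\ref{app:upper} gives the details.

\section{Theoretical Evaluation}

All proofs are in the appendix. The notations $\tO$ and $\widetilde\Theta$ hide factors polynomial in $\log(T/\delta)$ and $1/\varepsilon$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

\subsection{The Trade-off for Untimed Requests}

\begin{theorem}[Memory, capacity and regret]\label{thm:main}
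Let $0<\varepsilon\le1$, $0<\delta\le1/4$, $1\le m\le T$ and $s\ge C\log^2T$. Consider untimed pairs with $s$ bits that are $(\varepsilon,\delta)$-certified with capacity $m$. Their minimax expected regret over deletion-free streams is as follows.
\begin{enumerate}
\item For the linear loss and comparators with $k$ switches, $1\le k<T$:
\[
\widetilde\Theta\Bigl(\sqrt{kT}+\min\bigl\{km,\ \sqrt{kmT/s},\ T/\sqrt s\bigr\}\Bigr).
\]
\item For the squared loss and comparators of path length $P$, $1\le P\le T$:
\[
\widetilde\Theta\Bigl(T^{1/3}P^{2/3}+\min\bigl\{Pm,\ (Pm/s)^{2/3}T^{1/3},\ T/s\bigr\}\Bigr).
\]
\end{enumerate}
On any fixed stream with $m'\le m$ requests, the upper bounds hold with an additional $O(m'\log T)$.
\end{theorem}

The lower bound has the following explicit form.

\begin{theorem}[The price of being ready to delete]\label{thm:lower}
Let $\varepsilon\ge0$, $\delta\le1/4$, $m\ge1$ and $s\ge0$, and put $\bar s=s+\log_2T$. Let $k$ and $P$ be as above. Every untimed $(\varepsilon,\delta)$-certified pair with $s$ bits and capacity $m$ has, on some deletion-free stream, expected regret at least
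\[
ce^{-\varepsilon}\min\bigl\{km,\sqrt{kmT/\bar s},T/\sqrt{\bar s}\bigr\}
\quad\text{and}\quad
ce^{-\varepsilon}\min\bigl\{Pm,(Pm/\bar s)^{2/3}T^{1/3},T/\bar s\bigr\}
\]
for the linear and the squared loss, respectively. Certification is needed only for single predictions.
\end{theorem}

\paragraph{Interpretation.}
Take $m=T$. With no switches, two counters give exact unlearning and regret $O(\sqrt T)$. With one switch, regret $\tO(\sqrt T)$ requires $\widetilde\Omega(T)$ bits, which is enough to store the stream up to logarithmic factors. The bound applies to every kind of state, including finitely many curvature pairs of finite precision. It also holds if the replay closes the gaps left by deleted records (Section~\ref{app:lower}).

\subsection{Dynamic Regret with Timed Requests}

\begin{theorem}[Exact unlearning with regret on every interval]\label{thm:timed}
Algorithm~\ref{alg} is an exact timed pair. In convex mode with $\eta_j=\frac18\min\{1,\sqrt{2^{-j}\ln T}\}$, every stream and every interval $I$ satisfy
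\[
\Reg_I\le2\sum_{j:\,2^j\le|I|}R(2^j)+O\bigl(\sqrt{|I|\ln T}\bigr)+8m_I .
\]
In curved mode the middle term is $O(\eta^{-1}\ln(T/\eta)\ln(2|I|))$.
\end{theorem}

The pair is deterministic, so the bounds also hold when records and requests are chosen in response to its predictions.

\begin{corollary}\label{cor}
There are exact timed pairs with the following guarantees.
\begin{enumerate}
\item If the losses span a space of dimension $D$, the pair stores $O(D\log T)$ numbers and satisfies Theorem~\ref{thm:timed} with $R(n)$ equal to the minimax static regret.
\item For $N$ experts it stores $O(N\log T)$ numbers, and $\Reg_I=O(\sqrt{|I|\ln(NT)}+m_I)$.
\item For twice differentiable $\lambda$-strongly convex losses with gradient norms at most $G$, scaled so that $G^2/\lambda\le2$, it has $\Reg_I=O(\log^2T+m_I)$. The memory is as in part 1.
\item Take the loss $(\langle w,x\rangle-y)^2/9$ with $x\in\R^d$, $\|x\|_2\le1$, $|y|\le1$ and $\|w\|_2\le2$. The pair stores $O(d^2\log T)$ numbers. Against every comparator path in the unit ball, of path length $P$, its regret is $\tO(d+dT^{1/3}P^{2/3})+8m'$.
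\end{enumerate}
For the binary problems, $O(\log^2T)$ bits give regret $\tO(\sqrt{kT})+8m'$ and $\tO(T^{1/3}P^{2/3})+8m'$, for all $k,P\ge1$.
\end{corollary}

Part 2 matches the deletion-free bound of \cite{jun}, and part 4 matches that of \cite{zzs} up to logarithms.

\subsection{Deletion Capacity}\label{sec:capacity}

A constant cost for each deletion that actually occurs is unavoidable.

\begin{proposition}\label{prop}
For either binary problem and $m\le T$, every $(\varepsilon,\delta)$-certified pair with capacity $m$ has $\E\Reg_{[1,m]}\ge e^{-\varepsilon}(1-2\delta)m/8$ on some stream with at most $m$ requests. This holds with timed requests and unlimited memory.
\end{proposition}

Fix a target average regret $\gamma$ that exceeds the deletion-free rate by a large enough logarithmic factor. With timed requests, \emph{every} window of $n$ rounds for which this holds can absorb $\Theta(\gamma n)$ deletions. The capacity therefore replenishes, and retraining is never needed.

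With untimed requests, Theorem~\ref{thm:main} gives the largest capacity that can be promised while keeping average regret $\gamma$ on deletion-free streams. Up to the hidden factors, it is:
\begin{center}
\begin{tabular}{lll}
\hline
Loss & Unlimited once & Below that memory\\
\hline
linear & $s\gg\gamma^{-2}$ & $(T/k)\max\{\gamma,\ \gamma^2s\}$\\
squared & $s\gg\gamma^{-1}$ & $(T/P)\max\{\gamma,\ \gamma^{3/2}s\}$\\
\hline
\end{tabular}
\end{center}
So memory at first buys nothing, then buys capacity linearly, and finally removes the limit.

\section{Conclusion}

Under drift, a learner with small memory pays for the ability to delete even if nobody exercises it. We found this price for the linear and squared binary problems and showed that a timestamp in the request removes it.

The results have limits. The untimed upper bounds assume a stream fixed in advance and free access to random bits. \textsc{Ignore} and \textsc{Sample} certify the predictions and not the internal state. The lower bound extends to any problem containing a binary one, but we have not determined how the untimed trade-off depends on dimension. The timed pair has small memory only when the losses have a low-dimensional additive statistic.

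\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first prove the form of strong data processing that we need.

\begin{lemma}\label{lem:sdpi}
Let $Q$ be a product distribution on $\{1,2\}^N$. Given $x$, draw independent bits $f_u\sim\mathrm{Ber}(p_u(x_u))$, where $|p_u(1)-p_u(2)|\le\Delta$. Suppose that $\bar p_u=\E_Q\,p_u(x_u)$ satisfies $\bar p_u(1-\bar p_u)\ge v$ for all $u$. Then for every distribution $\Pi$ of $x$, the induced laws of $f$ satisfy
\[
\KL(\Pi_f\|Q_f)\le\frac{\Delta^2}{2v}\KL(\Pi\|Q).
\]
\end{lemma}
\begin{proof}
For $N=1$, bounding $\KL$ by $\chi^2$ gives at most $\Delta^2(\Pi(1)-Q(1))^2/v$, and Pinsker's inequality finishes the proof. In general, $f_u$ is independent of $f_{<u}$ given $x_{<u}$. The chain rule and convexity give
\[
\KL(\Pi_f\|Q_f)=\sum_u\E\,\KL(\Pi_{f_u|f_{<u}}\|Q_{f_u})
\le\sum_u\E\,\KL(\Pi_{f_u|x_{<u}}\|Q_{f_u}).
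\]
Apply the case $N=1$ to each term, and use the chain rule for $x$.
\end{proof}

\paragraph{The hard stream.}
Given $1\le k<T$, put
\begin{equation}\label{eq:mu}
K=\lceil k/2\rceil,\quad n=\Bigl\lfloor\frac T{2K}\Bigr\rfloor,\quad
\rho=\min\Bigl\{\frac18,\frac m{32n}\Bigr\},\quad\text{and take}\quad
0<\mu\le\frac1{80}\min\Bigl\{\rho,\sqrt{\rho/\bar s}\Bigr\}.
\end{equation}
Then $1\le n\le T/k$ and $Kn\ge T/4$. The stream has $K$ independent episodes of $2n$ rounds, followed by blanks.

Each episode has its own $2n$ names, assigned to its rounds by a uniformly random bijection. It draws a uniform sign $\sigma$ and an independent $\nu$, uniform on $[-16\mu,16\mu]$. Its drift $\beta$ equals $\nu$ in the first $n$ rounds and $\sigma\mu$ in the last $n$. Each round is independently blank with probability $\rho$, and has label $b$ with probability $(1-\rho+\beta b)/2$.

\begin{lemma}\label{lem:wrong}
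On this deletion-free stream, $\Pr[\sigma w_t\le0]\ge\frac3{32}e^{-\varepsilon}$ for every round $t$ in the second half of an episode.
\end{lemma}

\begin{proof}
Let $\tau\in\{0,\dots,n-1\}$ be the number of second-half rounds of the episode before $t$. Put $r=\tau/n$ and $N=n+\tau$.

\textbf{Adding decoys.} Fill each blank among the first $N$ rounds of the episode with a \emph{decoy} bearing that round's name. Independently, give it label $b$ with probability
\[
\tfrac12(1+\sigma\mu rb/\rho)\ \text{ in the first half},\qquad
\tfrac12(1-\sigma\mu b/\rho)\ \text{ in the second half}.
\]
In round $t$ delete all decoys in increasing order of name, and let $w'$ be the next prediction. If there are more than $m$ decoys, set $w'=0$. By Markov's inequality this has probability at most $2n\rho/m\le1/16$. The replay is the original stream. Applying certification to each realization and averaging gives
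\begin{equation}\label{eq:cert}
\Pr[\sigma w'\le0]\le e^\varepsilon\Pr[\sigma w_t\le0]+\tfrac14+\tfrac1{16}.
\end{equation}

\textbf{Hiding $\sigma$ from the insertions.} In the filled stream, second-half labels are uniform and first-half labels have mean $\nu'=\nu+\sigma\mu r$. Modify the experiment by drawing $\nu'$ uniformly from $[-16\mu,16\mu]$, independently of $\sigma$, and setting $\nu=\nu'-\sigma\mu r$. All probabilities remain valid. The joint law changes by at most $\mu r/(32\mu)\le1/32$ in total variation.

Work in the modified experiment. Condition on $\nu'$, the earlier episodes, the learner's random string, and the set of the $N$ names. For each such name $u$, let $x_u\in\{1,2\}$ be its half, $b_u$ its label, and $f_u$ the indicator that it is a decoy. Let $M$ be the state after round $t-1$. Since requests are untimed, $w'$ is a function of $(M,b,f)$.

The law of the filled stream, and hence of $(M,x,b)$, does not depend on $\sigma$. Given $\sigma$ and the filled stream, the $f_u$ are independent with means $p(x_u,b_u)$, where
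\[
p(1,b)=\frac{\rho+\sigma\mu rb}{1+\nu'b},\qquad p(2,b)=\rho-\sigma\mu b .
\]
Since $|\nu'|\le16\mu\le1/2$ and $\rho\le1/8$, we have $|p(1,b)-\rho|\le2(\mu+2\mu)$. Hence $|p(1,b)-p(2,b)|\le7\mu$.

\textbf{Hiding $\sigma$ from the requests.} Let $Q$ make the pairs $(x_u,b_u)$ independent, with
\[
Q(1,b)=\frac nN\cdot\frac{1+\nu'b}2,\qquad Q(2,b)=\frac\tau N\cdot\frac12 .
\]
The true law $\Pi$ of $(x,b)$ is $Q$ conditioned on exactly $\tau$ of the $x_u$ being $2$. This event has probability at least $1/(N+1)$, because $\tau$ is a mode of $\mathrm{Bin}(N,\tau/N)$. So $\KL(\Pi\|Q)\le\ln(N+1)\le\ln T$, and
\[
\E\,\KL(\Pi_{x|M,b}\|Q_{x|b})=I(x;M\mid b)+\E\,\KL(\Pi_{x|b}\|Q_{x|b})\le s\ln2+\ln T\le\bar s .
\]
Under $Q$, a record with label $b$ is a decoy with probability
\[
\bar p(b)=\frac{n(\rho+\sigma\mu rb)+\tau(\rho-\sigma\mu b)}{n(1+\nu'b)+\tau}=\frac{N\rho}{N+n\nu'b}.
\]
The sign $\sigma$ cancels because $nr=\tau$. Also $\bar p(b)\in[2\rho/3,2\rho]$, so $\bar p(1-\bar p)\ge\rho/2$.

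\textbf{Combining the two.} Define a reference law by drawing $(M,b)$ from its true law and then independent $f_u\sim\mathrm{Ber}(\bar p(b_u))$. It does not depend on $\sigma$. Apply Lemma~\ref{lem:sdpi} for each value of $(M,b)$ and average. For either $\sigma$, the divergence of the law of $(M,b,f)$ from the reference is at most $49\mu^2\bar s/\rho\le1/128$. By Pinsker's inequality the total variation distance is at most $1/16$.

Under the reference law $w'$ is independent of $\sigma$, so $\sigma w'\le0$ with probability at least $1/2$. In the original experiment, therefore, $\Pr[\sigma w'\le0]\ge\frac12-\frac1{16}-\frac1{32}$. Together with \eqref{eq:cert} this proves the lemma.
\end{proof}

\paragraph{Linear loss.}
Compare with $u_t=\operatorname{sign}\beta$, which has at most $2K-1\le k$ switches. Given the drifts, the past and the random string, the expected regret of a round is $\beta(u_t-w_t)/2\ge0$. In a second half it is at least $\mu/2$ whenever $\sigma w_t\le0$. By Lemma~\ref{lem:wrong}, the total expected regret is $\Omega(e^{-\varepsilon}\mu T)$. Take $\mu$ maximal in \eqref{eq:mu}. Since $\rho\ge\min\{1/8,km/(32T)\}$, the first bound follows.

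\paragraph{Squared loss.}
Compare with $u_t=\beta/(1-\rho)$, which has path length at most $40\mu k$. The conditional expected regret of a round is $(1-\rho)(w_t-u_t)^2/4\ge0$. In a second half it is at least $\mu^2/4$ whenever $\sigma w_t\le0$. The total is $\Omega(e^{-\varepsilon}\mu^2T)$. Choose
\[
\mu=c_1\min\Bigl\{\Bigl(\frac{Pm}T\Bigr)^{1/2},\Bigl(\frac{Pm}{T\bar s}\Bigr)^{1/3},\bar s^{-1/2}\Bigr\},\qquad
k=\min\Bigl\{T-1,\Bigl\lfloor\frac P{40\mu}\Bigr\rfloor\Bigr\}.
\]
For small $c_1$ we have $k\ge1$ and $k\ge\min\{T/2,P/(80\mu)\}$. So $\rho\ge\min\{1/64,Pm/(2560\mu T)\}$, and the requirements $80\mu\le\rho$ and $6400\mu^2\bar s\le\rho$ hold for small $c_1$. This gives the second bound.

In both cases, some fixed stream attains the average. \qed

\paragraph{Closing the gaps.} Suppose that replays omit the deleted rounds altogether. Omit the blanks from the hard stream, and let $w_t$ denote the prediction after the records in the slots before $t$. Blank slots contribute no regret, and the conditioning in Lemma~\ref{lem:wrong} fixes the length of the filled stream. So the same proof applies.

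\subsection{Proof of Theorem~\ref{thm:timed}}

The soft minimum is at most the minimum, is monotone, and commutes with adding a constant to both arguments. In particular it changes by at most the largest change in an argument. Since $\ln(1+x)\le x$,
\begin{equation}\label{eq:fee}
y\ge x+\theta_j\quad\Longrightarrow\quad\smin_{\eta_j}(x,y)\ge x-1/T .
\end{equation}

\begin{lemma}[Insertion]\label{lem:insert}
With the anchors held fixed, $\ell(\hat w_j,z)\le V_j(A_0+\phi(z))-V_j(A_0)$ for every level $j$ and record $z$.
\end{lemma}
\begin{proof}
We use downward induction on $j$. In convex mode we also show that the increment is at most $4$. The case $j=J$ follows from \eqref{eq:S1}. For $j<J$, write $\eta=\eta_j$ and $\pi=\pi_j$. Let $\alpha$ be the increment of $V_{j+1}$, and let $\beta$ be that of $U_j$ at $A_0-A_j$. These bound the losses of $\hat w_{j+1}$ and $\psi_j(A_0-A_j)$.

In curved mode the increment of $V_j$ is $-\eta^{-1}\ln((1-\pi)e^{-\eta\alpha}+\pi e^{-\eta\beta})$. By concavity of $e^{-\eta\ell}$, it is at least $\ell(\hat w_j,z)$.

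In convex mode $\alpha\in[0,4]$ and $\beta\in[0,2]$, so $y=\eta(\alpha-\beta)$ has $|y|\le4\eta\le1/2$. Hence $e^{y-16\eta^2}\le e^{y-y^2}\le1+y$. The increment of $V_j$ is
\[
\alpha-\eta^{-1}\ln\bigl(1-\pi+\pi e^{y-16\eta^2}\bigr)\ge\alpha-\pi y/\eta=(1-\pi)\alpha+\pi\beta\ge\ell(\hat w_j,z).
\]
It is also at most $\max\{\alpha,\beta+16\eta\}\le4$.
\end{proof}

We prove the main estimate with two extensions that the untimed pairs need.
\begin{itemize}
\item An \emph{edit} deletes a past record, or restores a deleted record to its original round. Let $L$ bound the change in any $U_j^+$ when one record is added or removed. By \eqref{eq:S1}, $L=4$ is valid.
\item A \emph{$\zeta$-padding} adds a fixed vector $Z_j$ to the sum of segment $j$ in every round, with $\sum_j\|Z_j\|\le\zeta$. Thus $A_j$ gains $\sum_{i\ge j}Z_i$. We then raise each fee $\theta_j$ by $2L\zeta$. We pad only when \eqref{eq:S1} holds on the whole vector space and every $U_j^+$ is $L$-Lipschitz. Then each $V_j$ is $L$-Lipschitz in $p$, and Lemma~\ref{lem:insert} still holds.
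\end{itemize}

\begin{lemma}[One block]\label{lem:block}
Let $B$ be a dyadic block of length $2^i$ during which $e_B$ edits occur, and let $S_B=\sum_{t\in B}\phi(z_t)$. Then
\[
\sum_{t\in B}\ell(w_t,z_t)\le U_i^+(S_B)+\theta_i+2Le_B+4L\zeta+2 ,
\]
where $\zeta=0$ if there is no padding. In curved mode, given $L$, neither the range of $\ell$ nor the upper bound in \eqref{eq:S1} is needed.
\end{lemma}

\begin{proof}
We follow $Y=V_0(p)$. Here $p=A_0$, except that between an insertion and the anchor moves that follow it, $p=A_0+\phi(z_t)$.

\textbf{Insertions.} By Lemma~\ref{lem:insert}, inserting $z_t$ raises $Y$ by at least $\ell(w_t,z_t)$.

\textbf{Edits.} An edit at round $r$ changes each $V_j(A_g)$, $g\le j$, by at most $L$. This is clear for $j=J$, and we induct downward. The first argument in \eqref{eq:V} is covered by the induction. Consider the second. If $r\le a_j$, then $A_g-A_j$ is unchanged and $V_{j+1}(A_j)$ changes by at most $L$. If $r>a_j$, then $A_j,\dots,A_J$ are unchanged, so only the $U_j^+$ term changes, by at most $L$. In particular an edit lowers $Y$ by at most $L$.

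\textbf{Anchor moves.} Suppose that levels $0,\dots,g-1$ move. The function $V_g$ is unaffected, and before the move $Y\le V_g(p)$. After it, $\|p-A_j\|\le\zeta$ for $j<g$. So the second argument of $V_j(p)$ is at least
\[
V_{j+1}(p)-L\zeta-L\zeta+\theta_j+2L\zeta .
\]
By \eqref{eq:fee}, $V_j(p)\ge V_{j+1}(p)-1/T$. Thus $Y$ falls by at most $1/T$ for each anchor moved.

\textbf{Summation.} Suppose $i<J$, and let $H$ be the value of $V_{i+1}(A_i)$ at the start of $B$, before its first edits. Levels $0,\dots,i$ have just been moved or initialized, so at that moment
\[
Y\ge V_{i+1}(p)-(i+1)/T\ge H-L\zeta-(i+1)/T .
\]
Just after the last insertion of $B$,
\[
Y\le V_i(p)\le V_{i+1}(A_i)+U_i^+(p-A_i)+\theta_i+2L\zeta\le H+U_i^+(S_B)+Le_B+\theta_i+3L\zeta .
\]
The last step holds because an edit of a round before $B$ affects only the first term, and an edit of a round in $B$ affects only the second. Counting those at the start, there are fewer than $2^{i+1}\le2T$ anchor moves. Adding the three kinds of change proves the bound. For $i=J$ the same argument works with $H=0$, since $V_J=U_J^+$.
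\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:timed}]
The anchors are sums over retained records, with endpoints determined by $t$. So the pair is exact.

By Lemma~\ref{lem:block} and \eqref{eq:S2}, a dyadic block $B$ of length $2^j$ has
\[
\Reg_B\le R(2^j)+16\eta_j2^j+\theta_j+2+8m_B,
\]
and the second term is absent in curved mode. In convex mode, $16\eta_j2^j+\theta_j+2=O(\sqrt{2^j\ln T})$ if $2^j\ge\ln T$. For shorter blocks use $\Reg_B\le2^j\le\sqrt{2^j\ln T}$. Every interval is a disjoint union of dyadic blocks, at most two of each length. Summing over them proves both bounds.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop}}\label{app:cor}

Take $\phi(z)=(1,\ell(\cdot,z))$. A statistic is then a pair $(q,f)$ of a count and a cumulative loss function. For the binary problems it is determined by the two label counts, which take $O(\log T)$ bits.

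\textbf{General classes.} Define the minimax values by $F_0(f)=-\min f$ and
\[
F_{r+1}(f)=\min_w\sup_z\bigl[\ell(w,z)+F_r(f+\ell(\cdot,z))\bigr],
\]
where $z$ may be $\bot$. The minimum is attained by compactness and lower semicontinuity. Put $U(q,f)=F_n(0)-F_{n-q}(f)$, and let $\psi(q,f)$ attain the minimum in $F_{n-q}(f)$. This gives the left side of \eqref{eq:S1}. By induction, $0\le F_r(f)-F_r(f+\ell(\cdot,z))\le1$. Hence $F_{r+1}(f)\le1+F_r(f)$, which gives the right side. Playing blanks shows $F_r\ge F_0$, so \eqref{eq:S2} holds with $R(n)=F_n(0)$.

\textbf{Experts.} Let $f_i$ be the cumulative loss of expert $i$. For $0<\alpha\le8$ put
\begin{equation}\label{eq:hedge}
U(q,f)=-\alpha^{-1}\ln\Bigl(N^{-1}\sum_ie^{-\alpha f_i}\Bigr)+\alpha q/8,\qquad \psi_i\propto e^{-\alpha f_i}.
\end{equation}
Hoeffding's lemma gives \eqref{eq:S1}, and $R(n)=\alpha^{-1}\ln N+\alpha n/8$. Tuning $\alpha$ gives $O(\sqrt{n\ln N})$ when $n\ge\ln N$. For smaller $n$ use $U=q$.

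\textbf{Strongly convex losses.} Let $\psi$ minimize $f$, and put $U=\min f+\sum_{i=1}^q1/i$. For $w$ at distance $\Delta$ from $\psi$,
\[
f(w)+\ell(w,z)\ge f(\psi)+\ell(\psi,z)-G\Delta+\tfrac12(q+1)\lambda\Delta^2\ge f(\psi)+\ell(\psi,z)-\tfrac1{q+1}.
\]
This gives the left side of \eqref{eq:S1}, and evaluating at $w=\psi$ gives the right. So $R(n)\le1+\ln n$. Since $\nabla^2\ell\succeq\frac12\nabla\ell\,\nabla\ell^\top$, curved mode applies with $\eta=1/2$. The binary squared loss is an instance.

\textbf{Least squares.} Let $\Gamma=I+\sum_ix_ix_i^\top$. Let $\psi$ minimize $g(w)=f(w)+\|w\|_2^2/9$ over $\mathcal W$, and put $U=\min g+\ln\det\Gamma$. By optimality, $g(w)\ge g(\psi)+(w-\psi)^\top\Gamma(w-\psi)/9$ on $\mathcal W$. Residuals have absolute value at most $3$, so completing the square gives
\[
\min(g+\ell(\cdot,z))-\min g\ge\ell(\psi,z)-x^\top(\Gamma+xx^\top)^{-1}x\ge\ell(\psi,z)-\ln\frac{\det(\Gamma+xx^\top)}{\det\Gamma}.
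\]
The increment of $U$ is at most $1+\ln2$. So \eqref{eq:S1} holds, and $R(n)\le4/9+d\ln(1+n)$. Curved mode applies with $\eta=1/2$, and $\Reg_I\le O(d\log^2T)+8m_I$.

\textbf{Rounding a path.} For a real sequence $u_t$ and a width $h>0$, draw one uniform $\xi\in[0,1)$ and put $\tilde u_t=h\lfloor u_t/h+\xi\rfloor$. Rounding is monotone and unbiased, so
\begin{equation}\label{eq:round}
\E\tilde u_t=u_t,\qquad \operatorname{Var}\tilde u_t\le h^2,\qquad \E|\tilde u_t-\tilde u_{t-1}|=|u_t-u_{t-1}| .
\end{equation}
The rounded path has at most $P/h$ switches in expectation. It stays in $[-1,1]$ if $u$ does and $1/h$ is an integer. Its expected squared loss exceeds that of $u$ by at most $h^2$ per record. The binary squared loss therefore has regret $O((1+P/h)\log^2T+Th^2)+8m'$. Take $h\asymp(P/T)^{1/3}$. For the binary linear loss, sum the interval bounds and use Cauchy--Schwarz.

For least squares put $\Lambda=\log^2T$, assume $P>0$, and let $h=(d^{3/2}\Lambda P/T)^{1/3}$. If $h\le d^{-1/2}$, round the coordinates independently. The rounded path stays in $\mathcal W$, has at most $\sqrt dP/h$ expected switches, and loses at most $h^2$ more per record in expectation. Apart from $8m'$, the regret is
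\[
O\bigl(d\Lambda(1+\sqrt dP/h)+Th^2\bigr)=O\bigl(d\Lambda+d(\Lambda P)^{2/3}T^{1/3}\bigr).
\]
Otherwise $T<d^3\Lambda P$. Cut the path into at most $1+P/r$ pieces that each stay within $r=\sqrt{d\Lambda P/T}$ of their first point, and replace each piece by that point. The losses are $1$-Lipschitz, so the regret is $O(d\Lambda+\sqrt{d\Lambda PT})+8m'$, which satisfies the same bound. \qed

\begin{proof}[Proof of Proposition~\ref{prop}]
Fix $b$. Insert a record with label $b$ in each of rounds $1,\dots,m$, and delete each one before the next prediction. For both values of $b$, the replay before each prediction is entirely blank. By certification, the two probabilities $\Pr[bw_t\le0]$ sum to at least $e^{-\varepsilon}(1-2\delta)$. Each such event costs at least $1/4$, while the comparator $b$ pays nothing. Average over $b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:upper}

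\paragraph{Lower bounds.}
Theorem~\ref{thm:lower} gives the minima, since $\bar s\le2s$. The first terms are classical, and we recall the argument. Take $K$ blocks of $n=\lfloor T/K\rfloor$ uniformly random labels. Each block sum has expected absolute value at least $\sqrt{n/3}$. For the linear loss, take $K=k$ and compare with the sign of each block sum. The expected regret is $\Omega(K\sqrt n)$. For the squared loss, compare with that sign times $1/(2\sqrt n)$. The expected regret is $\Omega(K)$, and the path length is at most $K/\sqrt n\le P$ for $K=\lfloor(P^2T/2)^{1/3}\rfloor$.

\paragraph{Upper bounds.}
The statistic is now the pair of label counts, regarded as a point of $\R^2$ with the $\ell_1$ norm. We first show that padding is cheap.

\begin{lemma}[Padded trackers]\label{lem:pad}
Given $0<n\le T$, $\zeta\ge1$, and $k$ or $P$, there is a rule that predicts from the $J$ segment sums and has the following property. Under any $\zeta$-padding, on a random stream with at most $n$ records and $e$ edits in expectation, its expected regret against any fixed admissible comparator sequence is
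\[
\tO(\sqrt{kn}+k\zeta)+O(e)\ \text{ (linear loss)},\qquad
\tO(n^{1/3}P^{2/3}+P\zeta)+O(e)\ \text{ (squared loss)}.
\]
\end{lemma}

\begin{proof}
For the linear loss use \eqref{eq:hedge} at every level, in convex mode, with $\alpha=\eta_j=\eta=\frac18\min\{1,\sqrt{k/n}\}$. This score satisfies \eqref{eq:S1} on all of $\R^2$, and $L=4$ is a valid Lipschitz constant. The rounds split into $O(k\log T)$ dyadic blocks on each of which the comparator is constant. Lemma~\ref{lem:block} gives expected regret $O(\eta n+k\log T\,(\eta^{-1}\log T+\zeta)+e)$, as claimed.

For the squared loss, a small move of the comparator must pay only a small part of $\zeta$. Choose $h\asymp\min\{1,(P/n)^{1/3}\}$ with $1/h$ an integer, and split $[-1,1]$ into $2/h$ cells $[g,g+h]$. On each cell run Algorithm~\ref{alg} in curved mode with $\eta=1/2$ and the loss $\ell_g(v,z)=\ell(v,z)-\ell(g,z)$. All copies share the same anchors.

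Let $\Delta_g$ be the linear functional with $\Delta_g(\phi(z))=\ell_g(g+h,z)\in[-h,h]$. At every level use the score
\[
U(S)=-2\ln\bigl(\tfrac12+\tfrac12e^{-\Delta_g(S)/2}\bigr)\le\min\{0,\Delta_g(S)\}+2\ln2 .
\]
Let $\psi(S)$ average $g$ and $g+h$ with weights proportional to $1$ and $e^{-\Delta_g(S)/2}$. Exp-concavity gives \eqref{eq:S1} on all of $\R^2$, and now $L=h$. By Lemma~\ref{lem:block}, the copy has regret $O(\log T+h\zeta+he_B)$ against either endpoint on each dyadic block $B$.

If the copies predict $v_g$, publish $w=-1+\sum_g(v_g-g)$. Add these increments in increasing order of $g$. The partial sum before cell $g$ is at most $g$, so convexity gives
\[
\ell(w,z)-\ell(-1,z)\le\sum_g\ell_g(v_g,z).
\]
Equality holds when $w$ is a grid point and $v_g$ is its projection onto the cell. So the regret against the rounded path $\tilde u$ of \eqref{eq:round} is at most the sum of the copies' regrets against the projections of $\tilde u$.

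These projections take only endpoint values. In total they have at most $2/h+P/h\le3P/h$ constant pieces in expectation, and each piece splits into $O(\log T)$ dyadic blocks. An edit costs $O(h)$ in each of $2/h$ copies. The expected regret against $u$ is therefore
\[
O\bigl((P/h)\log T\,(\log T+h\zeta)+e+nh^2\bigr).\qedhere
\]
\end{proof}

Let $q\ge4$ be a power of two with $q\asymp\min\{T,s/\log^2T\}$ and $q\le T$. Each pair below uses $O(q\log^2T)$ bits, so the constants can be chosen to meet the memory bound. The best of the three proves the theorem.

\paragraph{The pair \textsc{Ignore}.}
Keep the label counts of each segment and ignore all requests. Before predicting, add to each count of segment $j$ a Laplace variable of scale $Jm/\varepsilon$. These variables are independent and are read from the random string, indexed by $j$, $a_j$ and the label. Predict by Lemma~\ref{lem:pad} with $n=T$ and $\zeta=CJ^2m\log T/\varepsilon$.

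Over the whole run, a record enters at most $J$ indexed counts. So the counts differ from those of a replay by at most $Jm$ in $\ell_1$. The noisy counts have density ratio at most $e^\varepsilon$, and the pair is $(\varepsilon,0)$-certified.

Expected regret on a fixed stream depends only on the marginal law of each prediction. These laws are unchanged if each level reuses one noise vector throughout. That is a $\zeta$-padding except with probability $1/T$. The regret is $\tO(\sqrt{kT}+km)$ or $\tO(T^{1/3}P^{2/3}+Pm)$.

\paragraph{The pair \textsc{Restart}.}
Run a fresh timed pair on each epoch of $q$ rounds, and keep a table of the epoch's retained names and their rounds. A request for a name in the table is served as a timed request, and its entry is erased. Other requests need no action. The pair is exact.

Restarting adds at most $T/q$ intervals to the analysis of Section~\ref{app:cor}. Apart from $8m'$, the regret is $\tO(\sqrt{(k+T/q)T})$ or $\tO(T/q+T^{1/3}P^{2/3})$.

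\paragraph{The pair \textsc{Sample}.}
With large constants $C_2$ and $C_3$, put
\[
\Lambda=10\ln(T/\delta),\qquad \kappa_0=1+\Lambda m/q,\qquad \kappa=C_2\kappa_0\Lambda J^2/\varepsilon^2,\qquad n_0=\lceil C_3\Lambda\kappa\rceil .
\]
Note that $\kappa=\tO(1+m/s)$.

A \emph{class} consists of the records inserted in one segment with one label. The random string gives each name an independent uniform priority. For each current class, store its size $n_{\rm in}$ and its $q$ names of least priority, or all its names if there are fewer. Flag a stored name when it is deleted. These samples can be merged when segments merge, because a name in the sample of a union is in the sample of its part.

Let $\hat f$ be the flagged fraction of a sample, taken to be $0$ for an empty class. Estimate the number of deletions in the class by $\hat n_{\rm del}=\min\{m,\lfloor\hat fn_{\rm in}\rfloor\}$. As the count of the class, report a variable with law
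\[
\mathrm{Bin}\bigl(n_{\rm in}-\hat n_{\rm del}+n_0,\ 1/\kappa\bigr).
\]
Its coins come from the random string, indexed by $j$, $a_j$ and the label. Predict from the reported counts by Lemma~\ref{lem:pad}, with $n=T/\kappa$ and $\zeta=CJ\Lambda$.

\emph{Estimation error.} Let $n_{\rm del}\le m$ and $n_{\rm ret}$ be the true numbers of deleted and retained records in a class. The estimate is exact if $n_{\rm in}\le q$. Otherwise we use Bernstein's inequality. It holds for sampling without replacement, because the expectation of a convex function of the sample sum is at most its value with replacement \cite[Theorem 4]{hoeffding}. With probability at least $1-2e^{-\Lambda}$,
\[
|\hat n_{\rm del}-n_{\rm del}|=O\Bigl(\sqrt{\Lambda n_{\rm ret}m/q}+\Lambda(n_{\rm ret}+m)/q+1\Bigr).
\]
If $\Lambda n_{\rm ret}/q\le m$, then $\Lambda n_{\rm ret}/q\le\sqrt{\kappa_0n_{\rm ret}}$. If not, the error is at most $m\le\sqrt{\kappa_0n_{\rm ret}}$. In both cases
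\begin{equation}\label{eq:est}
|\hat n_{\rm del}-n_{\rm del}|\le C_1\sqrt{\kappa_0N},\qquad\text{where }N=n_{\rm ret}+n_0 .
\end{equation}

\emph{Certification.} The replay reports $\mathrm{Bin}(N,1/\kappa)$, whatever the priorities. Given priorities satisfying \eqref{eq:est}, the actual run reports $\mathrm{Bin}(N',1/\kappa)$ with $|N'-N|\le C_1\sqrt{\kappa_0N}\le N/4$. Up to inversion, the likelihood ratio at $x$ is
\[
\prod_{\min(N,N')<i\le\max(N,N')}\Bigl(1+\frac{x-i/\kappa}{i-x}\Bigr).
\]
We have $N/\kappa\ge C_3\Lambda$ and $|N'-N|/\kappa\le\sqrt{N/\kappa}$. By Chernoff's bound, under either law and except with probability $2e^{-\Lambda}$, every factor has $|x-i/\kappa|=O(\sqrt{N\Lambda/\kappa})$ and $i-x\ge N/4$. The absolute log-ratio is then $O(\sqrt{\kappa_0\Lambda/\kappa})\le\varepsilon/(4J)$.

Now take rounds $t,\dots,t'$ as in Definition~\ref{def:pair}. A segment used in these rounds that contains a deleted record is either a segment of round $t$ or a dyadic block containing $t$. So at most $4J$ classes are affected, and the report of each is constant over these rounds. Given the priorities, reports with different indices are independent. The unaffected reports have the same law in both runs. Multiplying the ratios and taking a union bound over the exceptional events proves $(\varepsilon,\delta)$-certification.

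\emph{Regret.} Fix the priorities and consider the following ideal process.
\begin{itemize}
\item Keep each inserted record independently with probability $1/\kappa$, and blank the others.
\item Pad each level and label with one independent $\mathrm{Bin}(n_0,1/\kappa)$ variable, fixed throughout. This is a $\zeta$-padding except with probability $1/T$.
\item In each round, hide the first $\hat n_{\rm del}$ records of each current class, counted before thinning.
\end{itemize}
In every round, the segment sums of this process have the same joint law as the reported counts. So its predictions have the same expected losses on the original stream.

Hiding or unhiding a kept record is an edit. During the life of a class, $\hat n_{\rm del}$ never decreases, and $\E\hat n_{\rm del}\le n_{\rm del}$ over the priorities. Each record belongs to at most $J$ classes. Hence the expected number of edits is at most $2Jm'/\kappa$.

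The prediction $w_t$ is independent of whether $z_t$ is kept. So the expected regret on the original stream is $\kappa$ times that on the thinned stream. Oversized paddings contribute at most $1$. Lemma~\ref{lem:pad} bounds the regret, apart from $O(m'\log T)$, by
\[
\tO\bigl(\sqrt{\kappa kT}+\kappa k\bigr)\qquad\text{or}\qquad\tO\bigl((\kappa P)^{2/3}T^{1/3}+\kappa P\bigr).
\]
In each bound the second term exceeds the first only when the first exceeds $T$, and regret is always at most $T$. So the second terms may be dropped. Substituting $\kappa=\tO(1+m/s)$ gives the middle terms of Theorem~\ref{thm:main} and completes the proof. \qed

\end{document}
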